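\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ket}[1]{|#1\rangle}

\title{On the Computation Rate of All-Reduce\\ with Entanglement and Non-Signaling Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In All-Reduce, $K$ nodes connected by noiseless links all wish to learn the sum of their inputs over a finite field. Zhou and Sun placed the computation rate between a tree packing lower bound and a cut-set upper bound, which differ by nearly a factor of $2$ on standard topologies. We show that each bound is the exact rate under a natural form of assistance. If the nodes share arbitrary entanglement in advance, then on every network with symmetric bandwidths the rate equals the lower bound, even when a vanishing error is allowed. On these networks entanglement therefore gives no gain over classical links, and entanglement together with quantum links gives a factor of exactly $2$. If the nodes share arbitrary multi-round non-signaling correlations, then on every network the rate equals the cut-set bound, and it is approached with zero error. The gain can be as large as $2-2/K$. The second result is a special case of a single-letter formula for the zero-error non-signaling assisted rate of any collective operation on finite alphabets, over any strongly connected network.
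\end{abstract}

\section{Introduction}

All-Reduce delivers the sum of $K$ distributed inputs to all $K$ nodes, and it accounts for much of the traffic in distributed training. The standard algorithms, such as Ring-All-Reduce \cite{patarasuk}, collect the sum and then distribute it. They send $2(K-1)$ symbols per sum, although each node has only one symbol to contribute and one to learn. Correlations shared in advance can reduce communication in other multi-party problems, even when all messages are classical. This is known for entanglement \cite{bdht, leditzky} and for the larger class of non-signaling correlations \cite{pr, vandam, fawzi, yaojafar}. This work asks whether either resource can merge the two passes of All-Reduce into one.

We use the model of Zhou and Sun \cite{zhousun}, in which every ordered pair of nodes has a link of some bandwidth and the figure of merit is the number of sums computed per network use. They give a lower bound $\underline{R}$ by packing Reduce and Broadcast trees and a cut-set upper bound $\overline{R}$, and they ask whether either can be improved. On symmetric networks, Yang \cite{yang} finds a partition formula for the best schedule built from merge and copy operations; see also \cite{ballan}. Sun \cite{sun} proves that classical schemes with arbitrary coding need $2(K-1)$ symbols per sum in total (his Theorem 2, with no colluders), and merging nodes turns this into the same partition formula. These results concern unassisted schemes. Shared randomness is easy to add to a converse, since it can be fixed to its best value, but entanglement cannot be removed in this way. A quantum version of Ring-All-Reduce is proposed in \cite{gragera}. We know of no earlier converse beyond the cut-set bound that covers all entanglement-assisted All-Reduce schemes.

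Our first result is that the partition bound holds with unlimited entanglement, on every network (Theorem \ref{thm:part}). On symmetric networks it equals $\underline{R}$, so the entanglement-assisted rate is determined there, for classical links and for quantum links (Theorem \ref{thm:sym}). The proof runs a scheme forward and then backward, as in the two-party argument of \cite{cdnt}. We show that this produces \emph{two} symbols of randomness common to all nodes for each symbol of the sum. It also restores the entanglement, which can then be reused until its cost is negligible. What remains is a bound on common randomness without entanglement. We obtain it from the Cauchy--Schwarz inequality, in the spirit of the quantum Finner inequality for networks of independent sources \cite{renou}.

Our second result is that with non-signaling assistance the rate is exactly $\overline{R}$, on every network (Theorem \ref{thm:ns}). The protocol of van Dam \cite{vandam} does not give this, because it only reduces a function to a sum of shares, and here the function is already a sum. We prove the result by finding the zero-error non-signaling assisted rate of every collective operation on finite alphabets, in which each node may want a different function of the inputs, over every strongly connected network (Theorem \ref{thm:gen}). The formula is a multi-party analogue of the one-way channel simulation cost of \cite{clmw}, and its converse resembles the generalized network sharing bound \cite{kamath}. The construction has two parts. The first completes a sub-normalized strategy to a non-signaling one that succeeds with constant probability; the loss of only a constant factor in such a completion is familiar from one-round games \cite{lancien, holmgren, holden}. The second raises the success probability to one with a constant number of extra network uses.

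For the $3$-node complete network, which \cite{zhousun} singles out with the bounds $3/2$ and $2$, the rate is thus $3/2$ with entanglement and $2$ with non-signaling assistance.

\section{System Model}

There are $K \geq 2$ nodes, indexed by $[K] = \{1, \dots, K\}$. Node $i$ holds $W_i \in \F_q^L$, and the inputs are independent and uniform. Every node wants $S = W_1 + \cdots + W_K$. The link from $i$ to $j \neq i$ has integer bandwidth $\beta_{ij} \geq 0$. In use $n \in [N]$ of the network, node $i$ sends $X_i(n) = (X_{ij}(n))_j$, where $X_{ij}(n) \in \F_q^{\beta_{ij}}$, and node $j$ receives $Y_j(n) = (X_{ij}(n))_i$. At the end node $i$ outputs $\hat{S}_i$. The error probability is the probability that $\hat{S}_i \neq S$ for some $i$. A rate $R$ is achievable if for every $\epsilon > 0$ some scheme has $L/N \geq R - \epsilon$ and error probability at most $\epsilon$. Our upper bounds for the sum allow this vanishing error, and all our schemes have zero error.

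A network is \emph{symmetric} if $\beta_{ij} = \beta_{ji}$ for all $i, j$. It is \emph{strongly connected} if every node can reach every other through links of positive bandwidth.

Let $R^*$ be the optimal zero-error rate without assistance. It is shown in \cite{zhousun} that
\begin{equation}
\underline{R} \;\leq\; R^* \;\leq\; \overline{R} \triangleq \min_{\emptyset \neq \cK \subsetneq [K]} \; \sum_{i \in \cK, j \notin \cK} \beta_{ij}.
\end{equation}
To define $\underline{R}$, a \emph{rooted MAC-BC network} consists of a spanning tree directed toward a root and a spanning tree directed away from the same root. Then $\underline{R}$ is the largest total weight that can be put on such pairs of trees so that the load on each link is at most its bandwidth.

\begin{definition}[Entanglement Assistance]
The nodes share a $K$-partite quantum state that does not depend on the inputs. Each node has quantum memory and may apply any operation to its own system, depending on its input and on what it has received. All systems have finite dimension, with no bound on that dimension. The supremum of achievable rates is $R_E$. If in addition each $X_{ij}(n)$ may be a quantum register of dimension $q^{\beta_{ij}}$, the supremum is $R_Q$.
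\end{definition}

To define non-signaling assistance, view each node as acting in $N+1$ \emph{steps}. In step $1$, node $i$ reads $W_i$ and emits $X_i(1)$. In step $n+1$ it reads $Y_i(n)$ and emits $X_i(n+1)$, or $\hat{S}_i$ if $n = N$. A \emph{stage} is a vector $\tau \in \{0, \dots, N+1\}^K$, and it stands for the first $\tau_i$ steps of each node $i$.

\begin{definition}[Non-Signaling Assistance]
A \emph{box} is a conditional distribution $P(x, \hat{s} \mid w, y)$ of all emitted values given all read values. It is defined for every $y$, whether or not $y$ agrees with $x$. It is \emph{non-signaling} if, for every stage $\tau$, the marginal distribution of the values emitted in $\tau$ depends only on the values read in $\tau$. When the box is used on the network, each message is read as it was emitted, which we write as $y = x$, and the execution has distribution $P(x, \hat{s} \mid w, x)$. The supremum of achievable rates is $R_{NS}$.
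\end{definition}

This is the time-ordered non-signaling condition used, for example, in \cite{arnon}. We will use the following consequence, which follows by summing out the last step repeatedly.
\begin{quote}
(F) The steps may be performed in any order that respects the order within each node, with each read value chosen as a function of the values emitted before it. The resulting values of $P$ form a probability distribution.
\end{quote}
An entanglement-assisted scheme with classical links defines a non-signaling box, since each node acts only on its own system. Hence
\begin{equation}
\underline{R} \leq R^* \leq R_E \leq R_{NS}. \label{eq:chain}
\end{equation}

\section{Results}

\subsection{Partition Upper Bound with Entanglement}

For a partition $\cP$ of $[K]$, let $\beta(\cP)$ be the sum of $\beta_{ij}$ over all ordered pairs $(i,j)$ that lie in different parts. Define
\begin{equation}
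\widehat{R} \triangleq \min_{\cP : |\cP| \geq 2} \frac{\beta(\cP)}{2(|\cP| - 1)}.
\end{equation}

\begin{theorem}\label{thm:part}
For every network, $2R_E \leq R_Q \leq 2\widehat{R}$.
\end{theorem}

We prepare the proof with two lemmas. In both, a \emph{protocol} among $p$ parties is a fixed sequence of actions. Each action is a unitary on the registers held by one party, or the transfer of a register from one party to another. The \emph{size} of the protocol is the product, over all transfers, of the dimension of the register transferred.

The first lemma says that without prior entanglement, a random symbol common to $p$ parties costs $p-1$ transmitted symbols, even if these are quantum.

\begin{lemma}\label{lem:cr}
Suppose that a protocol of size $D$ starts from a pure product state, and that each party then makes a projective measurement. If the outcomes are within total variation distance $1/2$ of $(Z, \dots, Z)$, where $Z$ is uniform on $M$ values, then $D \geq 2^{-p} M^{p-1}$.
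\end{lemma}

{\it Proof:} As in \cite{yao}, write each transfer $e$ as $\sum_{m_e} \ket{m_e}_{\rm receiver} \langle m_e |_{\rm sender}$. Let $m^{(i)}$ list the labels of the transfers that involve party $i$. The final state has the form
\begin{equation}
\sum_{m} \; \bigotimes_{i=1}^p a_i(m^{(i)}).
\end{equation}
Here $a_i(m^{(i)})$ is the vector obtained by running party $i$ alone, preparing each incoming register in its labeled basis state and projecting each outgoing register on its labeled basis state. For fixed incoming labels, the sum of $\|a_i(m^{(i)})\|^2$ over the outgoing labels is $1$. Let $D_i$ be the product of the dimensions received by party $i$, so that $\prod_i D_i = D$, and let $\Pi_i(z)$ be its measurement projectors. Then
\begin{equation}
Q_i(z) \triangleq \frac{1}{D_i} \sum_{m^{(i)}} \big\| \Pi_i(z) a_i(m^{(i)}) \big\|^2
\end{equation}
is a probability distribution.

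Fix outcomes $z_1, \dots, z_p$ and regard $\Pi_i(z_i) a_i(\cdot)$ as a tensor, whose squared Frobenius norm is $D_i Q_i(z_i)$. Each label $m_e$ occurs in exactly two of these tensors. Summing over all labels common to two tensors is a matrix product, and the Frobenius norm is submultiplicative. Merging the tensors one at a time gives
\begin{equation}
\Pr(z_1, \dots, z_p) = \Big\| \sum_m \bigotimes_i \Pi_i(z_i) a_i(m^{(i)}) \Big\|^2 \leq D \prod_{i=1}^p Q_i(z_i). \label{eq:finner}
\end{equation}
Now use the hypothesis, the inequality $\min(u,v) \leq u^{1/p} v^{1-1/p}$, and (\ref{eq:finner}):
\begin{equation}
\frac12 \leq \sum_z \min\Big( \Pr(z, \dots, z), \frac1M \Big) \leq \Big( \frac{D}{M^{p-1}} \Big)^{1/p} \sum_z \prod_i Q_i(z)^{1/p} \leq \Big( \frac{D}{M^{p-1}} \Big)^{1/p}.
\end{equation}
The last step is the inequality of arithmetic and geometric means.
\hfill\qed

\medskip
The second lemma turns All-Reduce into common randomness and pays for the entanglement only once.

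\begin{lemma}\label{lem:reuse}
Let $G = \F_q^{\ell}$. Suppose that $p$ parties hold independent uniform inputs in $G$, in registers that are used only as controls. They also hold a shared pure state of total dimension $\Delta$ and any number of local ancillas. If a protocol of size $D$ leaves the sum in an output register of every party with error probability at most $\epsilon$, then for every positive integer $n$ with $16 n^2 \epsilon \leq 1$,
\begin{equation}
\Delta D^{2n} \geq 2^{-p} |G|^{2n(p-1)}. \label{eq:reuse}
\end{equation}
\end{lemma}

{\it Proof:} Let $U$ be the unitary of the protocol, and let $\ket{\psi}$ be the shared state together with the ancillas. Fix a nontrivial additive character $\chi$ of $\F_q$. Party $i$ prepares its input register $w_i$, and one more register $v_i$, each in the uniform superposition over $G$. Call this product state $\ket{u}$. The parties then do the following.
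\begin{enumerate}
\item They apply $U$.
\item Party $i$ applies the phase $\chi(v_i \cdot \hat{s}_i)$, where $\hat{s}_i$ is the value of its output register.
\item They apply $U^{-1}$, by undoing the actions in reverse order.
\end{enumerate}
This is a protocol $V$ of size $D^2$.

Let $C$ be the operator in step 2, and let $C_0$ multiply by $\chi\big( (\sum_i v_i) \cdot (\sum_i w_i) \big)$. These diagonal unitaries agree wherever all outputs are correct, so $\|(C - C_0) U \ket{u}\ket{\psi}\| \leq 2\sqrt{\epsilon}$. Moreover $C_0$ commutes with $U$. Therefore
\begin{equation}
\big\| V \ket{u}\ket{\psi} - \ket{\Phi}\ket{\psi} \big\| \leq 2\sqrt{\epsilon}, \qquad \mbox{where } \ket{\Phi} \triangleq C_0 \ket{u}. \label{eq:clean}
\end{equation}

Suppose that each party measures its two registers of $\ket{\Phi}$ in the Fourier basis. The amplitudes of $\ket{\Phi}$ depend only on $\sum_i w_i$ and $\sum_i v_i$. Their Fourier transform thus vanishes unless all parties obtain the same pair $(\alpha, \gamma) \in G^2$. At such a point it is a fixed multiple of
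\begin{equation}
\sum_{s, t \in G} \chi(t \cdot s - \alpha \cdot s - \gamma \cdot t) = |G| \, \chi(-\gamma \cdot \alpha),
\end{equation}
whose modulus does not depend on $(\alpha, \gamma)$. So all parties obtain the same uniform element of $G^2$.

Now start from a product state. Party $1$ prepares the shared state and distributes it, with transfers of size at most $\Delta$. The parties apply $V$ a total of $n$ times, each time to a fresh copy of $\ket{u}$ and to the \emph{same} remaining registers. By (\ref{eq:clean}) and the triangle inequality, the final state is within Euclidean distance $2n\sqrt{\epsilon} \leq 1/2$ of $\ket{\Phi}^{\otimes n} \ket{\psi}$. This distance also bounds the total variation distance between measurement outcomes. Lemma \ref{lem:cr}, with size $\Delta D^{2n}$ and $M = |G|^{2n}$, gives (\ref{eq:reuse}).
\hfill\qed

\medskip
{\it Proof of Theorem \ref{thm:part}:} With superdense coding \cite{bw}, one $q$-dimensional register carries two classical symbols. Quantum links can therefore run two copies of any scheme for classical links in parallel, so $2R_E \leq R_Q$.

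For the second inequality, take a scheme with quantum links, parameters $L$ and $N$, and error probability at most $\epsilon \in (0, 1/4]$. Purify its shared state, giving the purifying system to node $1$, and let $\Delta$ be the total dimension. Fix a partition $\cP$ with $p \geq 2$ parts and treat each part as one party. A party with an input in $\F_q^L$ splits it into uniformly random summands, one for each of its nodes. This gives a $p$-party scheme with error probability at most $\epsilon$ and transfers of size $q^{N\beta(\cP)}$.

Lemma \ref{lem:reuse} is useful only if $n$ can be large compared with $(\log \Delta)/L$. So we first reduce the error while keeping this ratio fixed. Run $k$ independent copies of the scheme. Let $\mathcal{E}$ be the set of vectors in $(\F_q^L)^k$ with at most $2\epsilon k$ nonzero blocks. With probability tending to $1$ as $k \to \infty$, the error vector of every party lies in $\mathcal{E}$. If $h_2$ is the binary entropy function and $\eta = 2\epsilon + h_2(2\epsilon)$, then
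\begin{equation}
|\mathcal{E}| \leq 2^{k h_2(2\epsilon)} q^{2\epsilon k L} \leq q^{\eta k L}.
\end{equation}
By the union bound over pairs in $\mathcal{E}$, some matrix $H$ with $\lceil 2\eta k L \rceil$ rows is injective on $\mathcal{E}$. Each party applies $H$ to its input and sends the result to party $1$, which returns the total to everyone. Each party now knows $H$ times the true sum, and hence $H$ times its own error vector. It can correct any error in $\mathcal{E}$.

The new scheme has a shared state of dimension $\Delta^k$ and an error probability that tends to $0$. Dilate its local operations to unitaries controlled by the inputs. For fixed $n$ and all large $k$, Lemma \ref{lem:reuse} with $\ell = kL$ gives
\begin{equation}
k \log_q \Delta + 2n \Big( kN\beta(\cP) + 2(p-1) \lceil 2\eta k L \rceil \Big) \geq 2n(p-1)kL - p.
\end{equation}
Divide by $2nk$, let $k \to \infty$, and then let $n \to \infty$. This leaves
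\begin{equation}
N \beta(\cP) \geq (1 - 4\eta)(p-1)L,
\end{equation}
in which $\Delta$ no longer appears. Since $\eta \to 0$ as $\epsilon \to 0$, we have $R_Q \leq \beta(\cP)/(p-1)$ for every $\cP$.
\hfill\qed

\subsection{A Class of Networks where $R_E = R^* = \underline{R}$}

\begin{theorem}\label{thm:sym}
For every symmetric network,
\begin{equation}
R_E = R^* = \underline{R} = \widehat{R} \qquad \mbox{and} \qquad R_Q = 2\widehat{R}.
\end{equation}
\end{theorem}

{\it Remark: The equalities that involve $R_E$ and $R_Q$ are the new ones. The others follow from \cite{yang, sun}.}

\medskip
{\it Proof:} By (\ref{eq:chain}) and Theorem \ref{thm:part}, it suffices to show $\underline{R} \geq \widehat{R}$. The theorem of Tutte and Nash-Williams \cite{tutte, nash} states that an undirected multigraph has $m$ edge-disjoint spanning trees if and only if every partition $\cP$ of its vertices is crossed by at least $m(|\cP|-1)$ edges. Choose a positive integer $t$ such that $t\widehat{R}$ is an integer, and join $i$ and $j$ by $t\beta_{ij}$ edges. A partition is crossed by $t\beta(\cP)/2 \geq t\widehat{R}(|\cP|-1)$ edges, so there are $t\widehat{R}$ edge-disjoint spanning trees. Direct each tree both toward and away from node $1$, and give this pair weight $1/t$. No link is overloaded and the total weight is $\widehat{R}$.
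\hfill\qed

\subsection{Non-Signaling Assistance Attains the Cut-Set Bound}

\begin{theorem}\label{thm:ns}
For every network, $R_{NS} = \overline{R}$, and this rate is approached by schemes with zero error.
\end{theorem}

The construction does not use any property of the sum, so we give it for a general \emph{collective operation} $f = (f_1, \dots, f_K)$. In one instance, node $i$ holds $w_i$ from a finite alphabet and wants $f_i(w_1, \dots, w_K)$. We apply $f$ to $L$ instances coordinatewise, and we exclude the trivial case in which each $f_i$ depends on $w_i$ alone. Let $R^0_{NS}(f)$ be the supremum of $L/N$ over non-signaling boxes that give the correct outputs with probability one on every input.

For an ordered partition $\cA = (A_1, \dots, A_r)$ of $[K]$, define
\begin{equation}
\beta^{\leftarrow}(\cA) \triangleq \sum_{a > a'} \; \sum_{i \in A_a, \, j \in A_{a'}} \beta_{ij}, \qquad
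\Gamma_f(\cA) \triangleq \max_{w_{A_1}} \sum_{s_{A_1}} \cdots \max_{w_{A_r}} \sum_{s_{A_r}} \mathbf{1}[s = f(w)],
\end{equation}
where $w$ and $s$ range over the inputs and outputs of one instance. Equivalently, $\Gamma_f(\cA)$ is the largest number of solutions of $s = f(\phi(s))$, over all rules $\phi$ that choose each $w_i$ as a function of the outputs of the parts before the part of $i$. A constant rule has one solution, so $\Gamma_f(\cA) \geq 1$.

\begin{theorem}\label{thm:gen}
For every strongly connected network and every collective operation $f$,
\begin{equation}
R^0_{NS}(f) = R_f \triangleq \min_{\cA : \, \Gamma_f(\cA) > 1} \frac{\beta^{\leftarrow}(\cA)}{\log_q \Gamma_f(\cA)}. \label{eq:gen}
\end{equation}
\end{theorem}

Suppose that all nodes want the same function $F$. A solution $s$ then has equal entries, and their common value is in the range of $F$ with $w_{A_1}$ fixed. Every value in that range can be made a solution by letting the other nodes choose a preimage. So $\Gamma_f(\cA)$ depends only on $A_1$, and merging $A_2, \dots, A_r$ does not increase $\beta^{\leftarrow}(\cA)$. Thus (\ref{eq:gen}) becomes a minimum over cuts,
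\begin{equation}
R_f = \min_{\emptyset \neq \cK \subsetneq [K]} \frac{\sum_{i \in \cK, j \notin \cK} \beta_{ij}}{\log_q \max_{w_{\cK^c}} \big| \{ F(w_{\cK}, w_{\cK^c}) : w_{\cK} \} \big|}, \label{eq:common}
\end{equation}
where cuts with denominator zero are omitted. For the sum, every denominator is $1$ and $R_f = \overline{R}$. The same holds for every associative operator on $q$ symbols that has an identity, such as product, maximum, or bitwise OR.

A network that is not strongly connected has $\overline{R} = 0$. Theorem \ref{thm:ns} therefore follows from Theorem \ref{thm:gen} once we show that $R_{NS} \leq \overline{R}$ also when errors are allowed. We prove the upper bounds first, and then give the construction.

\subsubsection{Upper Bounds}

Let $\cX$ be the vector space of all message sequences $x$. Given a non-signaling box $P$, add a shared uniform pad to each message and subtract it at the receiver:
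\begin{equation}
P^{\circ}(x, \hat{s} \mid w, y) \triangleq \frac{1}{|\cX|} \sum_{r \in \cX} P(x - r, \hat{s} \mid w, y - r).
\end{equation}
This is a mixture of local relabelings of $P$, so it is non-signaling. It satisfies
\begin{equation}
P^{\circ}(x, \hat{s} \mid w, x) = \frac{\Pr(\hat{S} = \hat{s} \mid W = w)}{|\cX|}, \qquad \sum_{\hat{s}} P^{\circ}(x, \hat{s} \mid w, y) = \frac{1}{|\cX|}, \label{eq:pad}
\end{equation}
where the probability refers to the execution of $P$. The first identity is immediate. For the second, substitute $x' = x - r$ and apply (F) to links that add the fixed offset $y - x$. We call a box \emph{uniform} if it satisfies the second identity.

Consider a box for the sum with error probability $\epsilon$, and a cut $\cK$. Using $P^{\circ}$, perform all steps of $\cK^c$ before any step of $\cK$. Read zero in place of each message from $\cK$ to $\cK^c$, and deliver all other messages. The outputs of $\cK^c$ are independent of $S$, so they are correct with probability at most $q^{-L}$. On the other hand, $y = x$ whenever the messages emitted from $\cK$ to $\cK^c$ are all zero. By (\ref{eq:pad}),
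\begin{equation}
(1 - \epsilon) \, q^{-N \sum_{i \in \cK, j \notin \cK} \beta_{ij}} \leq q^{-L}.
\end{equation}
Hence $R_{NS} \leq \overline{R}$.

Next consider a zero-error box for $f$ and an ordered partition $\cA$. Using $P^{\circ}$, run the parts one after another. Read zero in place of each message from a later part to an earlier one, and choose the inputs of each instance by an optimal rule $\phi$. There are $\Gamma_f(\cA)^L$ solutions $\hat{s}$. By (\ref{eq:pad}), each occurs together with all-zero backward messages with probability $q^{-N\beta^{\leftarrow}(\cA)}$. By (F) these probabilities add up to at most $1$, so $R^0_{NS}(f) \leq R_f$.

\subsubsection{A Box that Succeeds with Constant Probability}

From now on we group network uses into \emph{rounds}. In a round of duration $b$, link $(i,j)$ carries up to $b\beta_{ij}$ symbols. A box with one step per round, and a final step for the outputs, can be run on the network by buffering at each node, which preserves the non-signaling property. We keep the notation above, with $N$ now counting rounds.

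Fix $N > 2K^2$. Give each round duration $b$, and set
\begin{equation}
L = \lfloor (N - 2K^2) \, b R_f \rfloor. \label{eq:L}
\end{equation}
We will let $b$ grow with $N$ fixed. For the moment a node may output the failure symbol $\perp$.

\begin{lemma}\label{lem:const}
There are a constant $c \in (0,1]$, depending only on $K$ and $N$, and a uniform non-signaling box $P$ with $P(x, f(w) \mid w, x) \geq c/|\cX|$ for all $w$ and $x$.
\end{lemma}

{\it Proof:} Define the target
\begin{equation}
g(w, x, y, \hat{s}) \triangleq |\cX|^{-1} \, \mathbf{1}[y = x] \, \mathbf{1}[\hat{s} = f(w)].
\end{equation}
Let $\tau$ be a stage, and let $\pi$ be an order of the steps outside $\tau$ that respects the order within each node. Write down, for each step of $\pi$ from left to right, a maximum over its read value followed by a sum over its emitted value. Apply this expression to $g$. The result $v_{\tau,\pi}$ is a function of the values read and emitted in $\tau$. Put $g_\tau = \sum_\pi v_{\tau,\pi}$, so that $g_\tau = g$ at the final stage.

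Let $e_i$ be the $i$-th unit vector. If node $i$ is unfinished at $\tau$, then considering only the orders that begin with its next step gives
\begin{equation}
\sum_{\text{value emitted in that step}} g_{\tau + e_i} \leq g_\tau, \label{eq:dom}
\end{equation}
whatever value is read in that step.

\emph{Bounding $g_0$.} We claim that $v_{0,\pi} \leq 1$ for every order $\pi$ of all the steps. The function $g$ is a product of nonnegative factors in disjoint sets of variables, with one factor for each message symbol and one for each instance. So $v_{0,\pi}$ factors in the same way. A message symbol contributes $\sum_x \max_y q^{-1}\mathbf{1}[y = x] = 1$ if it is emitted before it is read. Otherwise it contributes $\max_y \sum_x q^{-1}\mathbf{1}[y = x] = 1/q$, and we call it \emph{guessed}. An instance contributes $\Gamma(\pi) \geq 1$, the largest number of solutions of $s = f(\phi(s))$ when $w_i$ may depend on the outputs of the nodes that finish before node $i$ starts. Thus
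\begin{equation}
v_{0,\pi} = \Gamma(\pi)^L \, q^{-(\text{number of guessed symbols})}. \label{eq:val}
\end{equation}

Call the first and last step of each node \emph{terminal}. Let $p_i(n)$ be the number of terminal steps strictly before step $n$ of node $i$ in $\pi$. Call round $n \in [N]$ \emph{quiet} if $p_i(n) = p_i(n+1)$ for all $i$. Each $p_i$ is nondecreasing with values in $\{0, \dots, 2K-1\}$, so at least $N - 2K^2$ rounds are quiet.

For a quiet round $n$, group the nodes by increasing $p_i(n)$ into an ordered partition $\cA$. If $p_i(n) > p_j(n) = p_j(n+1)$, then step $n+1$ of node $j$ precedes step $n$ of node $i$, and $X_{ij}(n)$ is guessed. If node $j$ finishes before node $i$ starts, then $p_j(n) \leq p_j(N+1) < p_i(1) \leq p_i(n)$. So every rule allowed for $\pi$ is allowed for $\cA$, and $\Gamma(\pi) \leq \Gamma_f(\cA)$. The number of guessed symbols in this round is therefore at least
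\begin{equation}
b \, \beta^{\leftarrow}(\cA) \geq b R_f \log_q \Gamma_f(\cA) \geq b R_f \log_q \Gamma(\pi).
\end{equation}
With (\ref{eq:L}) and (\ref{eq:val}), this proves the claim. Hence $0 < g_0 \leq (K(N+1))!$.

\emph{Completing to a box.} Put $\mu_\tau = 2^{-K|\tau|} g_\tau / g_0$, where $|\tau| = \sum_i \tau_i$. Let each node emit ordinary values for some initial steps and $\perp$ in all its remaining steps. Given all read values, we define the probability of emitting specified ordinary values in $\tau$, and $\perp$ everywhere else, to be
\begin{equation}
\sum_{J} (-1)^{|J|} \sum_{\substack{\text{ordinary values emitted}\\ \text{in the next steps of } J}} \mu_{\tau + \sum_{j \in J} e_j}, \label{eq:ie}
\end{equation}
where $J$ ranges over the sets of nodes unfinished at $\tau$. The term for $J = \emptyset$ is $\mu_\tau$. By repeated use of (\ref{eq:dom}), each other term has absolute value at most $2^{-K}\mu_\tau$. So (\ref{eq:ie}) is nonnegative.

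Fix ordinary values in a stage $\sigma$. For $\tau \geq \sigma$, let $m(\tau)$ be the sum of $\mu_\tau$ over all ordinary continuations of these values, and let $m(\tau) = 0$ if a coordinate of $\tau$ exceeds $N+1$. The probability of emitting the fixed values in $\sigma$ is
\begin{equation}
\sum_{\tau \geq \sigma} \; \sum_{J \subseteq [K]} (-1)^{|J|} \, m\Big(\tau + \sum_{j \in J} e_j\Big) = m(\sigma) = \mu_\sigma,
\end{equation}
because the sum telescopes in each coordinate. Taking $\sigma = 0$ shows that the total probability is $1$. The function $\mu_\sigma$ involves no value read outside $\sigma$. Every event concerning the values emitted in $\sigma$, including those with $\perp$, is by inclusion--exclusion a signed sum of events of this kind at stages $\sigma' \leq \sigma$. So the box is non-signaling.

At the final stage, (\ref{eq:ie}) is at least $cg$ with $c = 2^{-K^2(N+1)}/(K(N+1))!$. Replace $\perp$ by zero in the messages, keep it in the outputs, and add pads as in (\ref{eq:pad}). The replacement only adds mass to ordinary values, and $g$ is unchanged when $x$ and $y$ are shifted together. The resulting box is uniform, non-signaling, and at least $cg$.
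\hfill\qed

\subsubsection{Removing the Error}

Repeating this box until it succeeds would lose a constant factor in rate. We instead modify its outputs with the help of a few extra messages.

Call $h = (w, x, y)$ the \emph{history}. Suppose that for each node $j$ and each history $h$ we are given a map $\theta_j(h, \cdot)$ from the output alphabet of node $j$ to itself. Let $T_j$ be the linear operator on boxes that, for each $h$, replaces $\hat{s}_j$ by $\theta_j(h, \hat{s}_j)$. These operators commute and preserve nonnegativity. Write $T_J = \prod_{j \in J} T_j$. Since $\theta_j$ sees the whole history, $T_J P$ may be signaling. The next lemma shows that it can still be realized cheaply if it is dominated by $P$.

\begin{lemma}\label{lem:token}
Let the network be strongly connected. Let $P$ be a uniform non-signaling box with $T_J P \leq \Lambda P$ pointwise for all $J \subseteq [K]$. Then there is a uniform non-signaling box $P'$ with extra rounds, whose total duration is bounded in terms of $K$ and $\Lambda$ alone, that has the following property. Whenever the extra messages are read correctly, the conditional distribution of the outputs given the history is that of $T_{[K]}P$ given $h$.
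\end{lemma}

{\it Proof:} Let $t$ be the least integer with $Q \triangleq q^t \geq 3^K \Lambda + 1$. For each $j$, choose a spanning tree directed toward $j$. After the rounds of $P$, send a \emph{token} of $t$ symbols over each edge of each tree, one token per round. Order the tokens so that in tree $j$, every node other than $j$ emits its token after reading all tokens addressed to it in that tree. The outputs are postponed to the end. This takes at most $K(K-1)t$ network uses.

For a token $e$, let $z_e = 1$ if the read value equals the emitted value, and $z_e = -1/(Q-1)$ otherwise. For any read value, $z_e$ sums to zero over the emitted value. Let $\zeta_j$ be the product of $z_e$ over the tokens of tree $j$. With $I$ the identity operator, define
\begin{equation}
P' \triangleq Q^{-K(K-1)} \prod_{j=1}^K \big( I + \zeta_j (T_j - I) \big) P
= Q^{-K(K-1)} \sum_{J \subseteq [K]} \Big( \prod_{j \in J} \zeta_j \Big) D_J, \label{eq:token}
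\end{equation}
where $D_J \triangleq \prod_{j \in J}(T_j - I) P$. If all tokens are read correctly, then every $\zeta_j$ is $1$ and $P' = Q^{-K(K-1)} T_{[K]} P$, as required.

\emph{Nonnegativity.} Let $B$ be the set of $j$ such that all tokens of tree $j$ are read correctly. Then $\zeta_j = 1$ for $j \in B$, and $|\zeta_j| \leq 1/(Q-1)$ for $j \notin B$. The hypothesis gives $|D_J| \leq 2^{|J|}\Lambda P$. Therefore
\begin{equation}
\prod_{j \notin B} \big( I + \zeta_j (T_j - I) \big) P \geq \Big( 1 - \frac{3^K \Lambda}{Q-1} \Big) P \geq 0.
\end{equation}
Applying $T_B$ gives $P' \geq 0$.

\emph{Non-signaling.} The term $J = \emptyset$ in (\ref{eq:token}) is $P$ with independent uniform tokens and postponed outputs. It is a uniform non-signaling box. Fix $J \neq \emptyset$ and a stage $\tau$, and sum the term of $J$ over all values emitted outside $\tau$. There are three cases.
\begin{enumerate}
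\item Some $j \in J$ has not produced its output in $\tau$. The sum over $\hat{s}_j$ is zero, because $T_j$ preserves mass.
\item Some token $e$ of a tree $j \in J$ is not emitted in $\tau$. The sum over its emitted value is zero, because this value occurs only in $z_e$.
\item Neither of these holds. Then for each $j \in J$, node $j$ has finished and every other node has emitted its token of tree $j$. So $w$, $y$, and all tokens of the trees in $J$ have been read in $\tau$. The term involves no other read value.
\end{enumerate}
In each case the sum depends only on the values read in $\tau$. The first case also shows that $P'$ is normalized and uniform.
\hfill\qed

\medskip
{\it Proof of Theorems \ref{thm:ns} and \ref{thm:gen}:} It remains to show $R^0_{NS}(f) \geq R_f$. Start with the box $P$ of Lemma \ref{lem:const}. Let $E_j$ replace the output of node $j$ by $\perp$, and let $E = \prod_j \frac12 (I + E_j)$. Thus $E$ erases each output independently with probability $1/2$. It is a local operation, so it maps uniform non-signaling boxes to uniform non-signaling boxes. We apply Lemma \ref{lem:token} twice.

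First we erase the wrong outputs. Set $\theta_j(h, \hat{s}_j) = \hat{s}_j$ if $\hat{s}_j = f_j(w)$, and $\theta_j(h, \hat{s}_j) = {\perp}$ otherwise. As matrices on the output alphabet, $T_j \leq I + E_j$ entrywise and $T_j E_j = E_j$. So $T_j(I + E_j) \leq 2(I + E_j)$, and Lemma \ref{lem:token} applies to $EP$ with $\Lambda = 2^K$. Call the resulting box $P_1$.

Call a history of $P_1$ \emph{faithful} if all its messages, including the tokens, are read correctly. Given any faithful history, each output of $P_1$ is either correct or $\perp$, and all are correct with probability at least $2^{-K}c$. Under $EP_1$, each of the $2^K$ patterns of correct and erased outputs therefore has conditional probability at least $4^{-K}c$, and no other output occurs.

Second we fill in the erasures. Set $\theta_j(h, \hat{s}_j) = f_j(w)$ if $h$ is faithful, and $\theta_j(h, \hat{s}_j) = \hat{s}_j$ otherwise. On a faithful history, $T_J E P_1$ is supported on the same $2^K$ patterns. On any other history it equals $EP_1$. So Lemma \ref{lem:token} applies to $EP_1$ with $\Lambda = 4^K/c$.

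On the network every message is read correctly, so the final box outputs $f(w)$ with probability one. It uses the network $bN + O(1)$ times, where the constant depends only on $K$ and $N$. By (\ref{eq:L}), its rate tends to $(1 - 2K^2/N) R_f$ as $b \to \infty$. Letting $N \to \infty$ completes the proof.
\hfill\qed

\subsection{Specific Topologies with Explicit $R_E$, $R_{NS}$}

We now evaluate the rates for the topologies of \cite{zhousun}. Uniform means that every link present has bandwidth $1$. A cycle has links in one direction and a ring has links in both.

\begin{corollary}
Every network satisfies $R_{NS} \leq (2 - 2/K) \, \underline{R}$. The following rates are exact, and the first four rows attain this largest ratio.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Network & $\underline{R} = R^* = R_E$ & $R_{NS}$ \\
\midrule
Uniform complete & $K/2$ & $K-1$ \\
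Uniform cycle & $K/(2(K-1))$ & $1$ \\
Uniform ring, $K \geq 3$ & $K/(K-1)$ & $2$ \\
Uniform hypercube, $K = 2^d$ & $d \, 2^{d-1}/(2^d - 1)$ & $d$ \\
$3$-node cycle with bandwidths $a_1, a_2, a_3$ & $\min\big(a_1, a_2, a_3, \frac{a_1 + a_2 + a_3}{4}\big)$ & $\min(a_1, a_2, a_3)$ \\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

{\it Proof:} The tree packings in \cite{zhousun} achieve the middle column. Theorem \ref{thm:part}, with the partition into single nodes, and the bound $R_E \leq \overline{R}$ show that it cannot be exceeded. The last column is $\overline{R}$.

For the general inequality we use Edmonds' theorem \cite{edmonds}: a directed multigraph has edge-disjoint spanning trees directed away from a prescribed list of roots if and only if every nonempty vertex set is entered by at least as many edges as there are roots outside it. Take $(K-1)\beta_{ij}$ edges from $i$ to $j$, and list each node $\overline{R}$ times. Every nonempty proper set is entered by at least $(K-1)\overline{R}$ edges, so the condition holds. The same argument in the reversed multigraph gives trees directed toward the same roots. Pair the two families by root and give each of the $K\overline{R}$ pairs weight $1/(2(K-1))$. No link is overloaded, so $\underline{R} \geq K\overline{R}/(2(K-1))$.
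\hfill\qed

\section{Discussion}

Each of the two bounds of \cite{zhousun} is an exact assisted rate: the lower bound with entanglement on symmetric networks, and the upper bound with non-signaling correlations on all networks. This helps to explain why the cut-set bound was hard to improve. By Theorem \ref{thm:ns}, no argument that remains valid for non-signaling boxes can improve it on any network.

The results also give a communication principle in the spirit of information causality \cite{pawlowski}: All-Reduce needs $2(K-1)$ classical symbols per sum. Quantum theory obeys this principle. Non-signaling correlations obey it for $K = 2$ and violate it for every $K \geq 3$. In particular, whenever $\widehat{R} < \overline{R}$, the boxes that approach the cut-set bound cannot be built from quantum systems.

Several questions remain. For asymmetric networks we have only $\underline{R} \leq R_E \leq \min(\widehat{R}, \overline{R})$ in general, and we have not decided whether entanglement can help there. Our boxes involve all $K$ nodes and have memory, and we do not know whether two-party Popescu--Rohrlich boxes \cite{pr} give any gain. Finally, Lemma \ref{lem:token} needs a path from every node to every other, so Theorem \ref{thm:gen} does not cover acyclic networks.

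\begin{thebibliography}{99}

\bibitem{patarasuk} P. Patarasuk and X. Yuan, ``Bandwidth optimal all-reduce algorithms for clusters of workstations,'' \emph{J. Parallel Distrib. Comput.}, vol. 69, 2009.

\bibitem{bdht} H. Buhrman, W. van Dam, P. H{\o}yer, and A. Tapp, ``Multiparty quantum communication complexity,'' \emph{Phys. Rev. A}, vol. 60, 1999.

\bibitem{leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol. 11, 2020.

\bibitem{pr} S. Popescu and D. Rohrlich, ``Quantum nonlocality as an axiom,'' \emph{Found. Phys.}, vol. 24, 1994.

\bibitem{vandam} W. van Dam, ``Implausible consequences of superstrong nonlocality,'' \emph{Natural Computing}, vol. 12, 2013.

\bibitem{fawzi} O. Fawzi and P. Ferm\'e, ``Multiple-access channel coding with non-signaling correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.

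\bibitem{yaojafar} Y. Yao and S. A. Jafar, ``Can non-signaling assistance increase the degrees of freedom of a wireless network?'' arXiv preprint, 2025.

\bibitem{zhousun} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482.

\bibitem{yang} R. Yang, ``A theory of collective communications,'' arXiv:2612.45381.

\bibitem{ballan} N. Ballan and R. Cohen, ``DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing,'' arXiv:2610.15704.

\bibitem{sun} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954.

\bibitem{gragera} M. Gragera Garc\'es and L. Pira, ``Quantum ring all-reduce: communication and privacy advantages for distributed learning,'' arXiv:2606.20344.

\bibitem{cdnt} R. Cleve, W. van Dam, M. Nielsen, and A. Tapp, ``Quantum entanglement and the communication complexity of the inner product function,'' in \emph{Quantum Computing and Quantum Communications}, LNCS 1509, 1999.

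\bibitem{renou} M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner, ``Limits on correlations in networks for quantum and no-signaling resources,'' \emph{Phys. Rev. Lett.}, vol. 123, 2019.

\bibitem{clmw} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, ``Zero-error channel capacity and simulation assisted by non-local correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{kamath} S. Kamath, D. Tse, and V. Anantharam, ``Generalized network sharing outer bound and the two-unicast problem,'' in \emph{Proc. NetCod}, 2011.

\bibitem{lancien} C. Lancien and A. Winter, ``Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction,'' \emph{Chicago J. Theoret. Comput. Sci.}, 2016.

\bibitem{holmgren} J. Holmgren and L. Yang, ``The parallel repetition of non-signaling games: counterexamples and dichotomy,'' in \emph{Proc. STOC}, 2019.

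\bibitem{holden} D. Holden and Y. T. Kalai, ``Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE,'' in \emph{Proc. STOC}, 2020.

\bibitem{arnon} R. Arnon-Friedman and A. Ta-Shma, ``Limits of privacy amplification against nonsignaling memory attacks,'' \emph{Phys. Rev. A}, vol. 86, 2012.

\bibitem{yao} A. C.-C. Yao, ``Quantum circuit complexity,'' in \emph{Proc. FOCS}, 1993.

\bibitem{bw} C. H. Bennett and S. J. Wiesner, ``Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states,'' \emph{Phys. Rev. Lett.}, vol. 69, 1992.

\bibitem{tutte} W. T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol. 36, 1961.

\bibitem{nash} C. St. J. A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol. 36, 1961.

\bibitem{edmonds} J. Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R. Rustin, Ed., Algorithmics Press, 1973.

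\bibitem{pawlowski} M. Paw{\l}owski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter, and M. \.{Z}ukowski, ``Information causality as a physical principle,'' \emph{Nature}, vol. 461, 2009.

\end{thebibliography}

\end{document}
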